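\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\alg}{\texttt{GW-BASS}}
\newcommand{\exr}{\textsc{Exr}}
\newcommand{\ext}{\textsc{Ext}}

\title{\bf The Minimax Regret of Bandit Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In each of $N$ rounds, a learner plays at most $B$ out of $K$ arms and sees only
the value of a monotone submodular function at the chosen set. It competes with a
fraction $1-\rho$ of the value of the best set of $M$ arms, where $\rho=e^{-B/M}$.
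The regret bounds available for this problem grow as $N^{2/3}$, and meta-learning
algorithms built on it inherit that rate. For $M\le B\le\sqrt K$, we show that the
minimax regret against an adaptive adversary is
\[
\min\Big\{N,\ \sqrt{KMN}+(\rho KM)^{1/3}N^{2/3},\ KM^3/\rho\Big\}
\]
up to factors polynomial in $B/M$ and $\log K$. A simple, efficient algorithm
attains this rate. For $B=M$, the $(1-1/e)$-regret therefore grows as
$(KM)^{1/3}N^{2/3}$ until $N\approx KM^4$ and then stops growing. In particular,
it is always $\tilde O(M\sqrt{KN})$. For $B=\lceil M\log N\rceil$, the regret
against the exact optimum is $\tilde\Theta(\min\{N,\sqrt{KMN}\})$ for stochastic,
oblivious and adaptive adversaries alike.
\end{abstract}

\section{Introduction}

A service with a large catalog puts a short list of items on display each day. In
the evening it learns how well the list did as a whole, but not what each item
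contributed. A longer list is never worse, although each new item helps less than
the previous ones. How quickly can the service learn a good list? \citet{azizi}
showed that this question underlies bandit meta-learning with a small set of optimal
arms: a day is a bandit task, and the list is the set of arms given to a base
algorithm. Their general bounds contain a term of order $N^{2/3}$ in the number of
tasks, inherited from the online greedy method of \citet{streeter}. They reach
$N^{1/2}$ only under an identifiability assumption, which makes the feedback richer.
This paper determines when the exponent $2/3$ is necessary.

Let $\cF$ be the family of monotone submodular functions $f:2^{[K]}\to[0,1]$ with
$f(\emptyset)=0$. Fix integers $1\le M\le B\le K$ with $K\ge2$. In round $n\in[N]$,
an adversary chooses $f_n\in\cF$. The learner, which does not see $f_n$, plays a
set $S_n$ of at most $B$ arms, and then earns and observes $f_n(S_n)$. The adversary
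is \emph{adaptive} if $f_n$ may depend on the earlier rounds, \emph{oblivious} if it
does not depend on the learner's play, and \emph{stochastic} if the $f_n$ are i.i.d.
The $\alpha$-regret is
\[
R_N(\alpha)=\E\Big[\alpha V_N-\sum_{n=1}^N f_n(S_n)\Big],
\qquad V_N=\max_{|S|\le M}\sum_{n=1}^N f_n(S).
\]
Throughout, we write
\[
r=B/M,\qquad \rho=e^{-r},\qquad \ell=r+\log K .
\]
The offline greedy algorithm with $B$ arms guarantees the ratio $1-\rho$
\citep{nwf}, and this is the usual choice of $\alpha$. Let $R_N^*$ be the minimax
value of $R_N(1-\rho)$ against adaptive adversaries.

Two budgets are of special interest. With $B=M$ we get the classical
$(1-1/e)$-regret. With $B=\lceil M\log N\rceil$, the budget used by \citet{azizi},
we have $\rho\le1/N$, so the benchmark is the exact optimum up to an additive
constant. The letters $c,C$ denote positive absolute constants that may change from
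line to line, and a tilde hides polylogarithmic factors.

\subsection{Approach: reduction to a single linear problem}

Online greedy runs one learner for each position of the list, and an exploration
round informs only one of them. We keep a single distribution over the arms and form
the list by independent draws. An exploration round plays a shorter list, and its
value informs all the arms in it.

The lengths of the shorter lists receive geometric weights. These weights turn the
regret into that of a linear problem. They also make costly short lists rare, so
that exploration costs only a small fraction of the learner's own linear payoff. A
slightly flatter choice of weights leaves a surplus of the same form, which pays for
the exploration.

The lower bound hides a set of good arms that cannot be detected by lists of nearly
full length. The learner must therefore pay for short lists. The adversary makes an
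arm ordinary once it has been examined too often, so the learner cannot succeed by
examining a small sample of the arms.

\subsection{Contributions}

Our main result determines the minimax regret in all four parameters.

\begin{theorem}\label{thm:main}
There is an absolute constant $K_0$ such that, for $K\ge K_0$,
$1\le M\le B\le\sqrt K$ and $N\ge1$,
\[
c\,\ell^{-7}\,\Psi\le R_N^*\le C\ell^{5}\,\Psi,\qquad
\Psi=\min\Big\{N,\ \sqrt{KMN}+(\rho KM)^{1/3}N^{2/3},\ KM^3/\rho\Big\}.
\]
The upper bound holds for all $M\le B\le K$. It is attained in time $O(K\log K)$
per round.
\end{theorem}

Section~\ref{sec:alg} gives the algorithm and Section~\ref{sec:lower} the lower
bounds. There are three main consequences.

\begin{enumerate}
\item For $B=M$, the $(1-1/e)$-regret is $\tilde O(M\sqrt{KN})$, and it is at most
$O(KM^3\log K\log(2M))$ for every horizon. These bounds hold against all three
kinds of adversary. The earlier bounds known to us for general functions grow as
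$N^{2/3}$, even in the stochastic case.

\item For $B=M$ and $KM\le N\le KM^4$, the exponent $2/3$ is nevertheless optimal
against adaptive adversaries, and the rate is $\tilde\Theta((KM)^{1/3}N^{2/3})$.
For stochastic adversaries we prove the weaker lower bound
$\tilde\Omega(\sqrt{KMN})$, up to horizons of about $KM^3$. We do not determine the
exact rate for stochastic or oblivious adversaries at this budget.

\item For $B=\lceil M\log N\rceil$, the regret against the exact optimum is
$\tilde\Theta(\min\{N,\sqrt{KMN}\})$ for all three kinds of adversary. This replaces
the coverage regret $\tilde O((M^4K)^{1/3}N^{2/3})$ of \citet{azizi}. It also
turns the $N^{2/3}$ in their agnostic meta-learning bound into $N^{1/2}$, with no
identifiability assumption.
\end{enumerate}

\section{Reduction to a linear problem}\label{sec:reduction}

Fix $\lambda\in(0,1/2]$ and define
\[
\vartheta=1-\frac{1-\lambda}{M},\qquad w_j=\vartheta^{B-j}\quad(j\in[B]).
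\]
The weights increase to $w_B=1$, and $\sum_jw_j\le2M$. Given $f\in\cF$ and a
distribution $p$ on $[K]$, let $X_j$ be the set formed by $j$ independent draws from
$p$, and let $F_j=\E f(X_j)$. Define
\[
u=\sum_{j=1}^Bw_jF_{j-1},\qquad
h(a)=\sum_{j=1}^Bw_j\,\E\big[f(X_{j-1}\cup\{a\})-f(X_{j-1})\big].
\]
We treat $h\ge0$ as a vector of linear payoffs. Its mean under $p$ is
\[
\bar h=\sum_ap(a)h(a)=\sum_{j=1}^Bw_j(F_j-F_{j-1}).
\]
The next lemma, proved in Appendix~\ref{app:reduction}, expresses both the regret
and the cost of playing short lists in terms of these payoffs.

\begin{lemma}\label{lem:reduction}
(a) For every set $O$ of at most $M$ arms,
\[
(1-\vartheta^B)f(O)\le F_B-\bar h+\frac{1-\lambda}{M}\sum_{a\in O}h(a).
\]
(b) If $\pi_1,\dots,\pi_B\ge0$ satisfy $\sum_{j\le i}\pi_j\le\gamma w_i$ for all
$i$, then
\[
\sum_{j=1}^B\pi_j(F_B-F_j)\le\gamma\bar h\le\gamma F_B .
\]
\end{lemma}

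If the learner's cumulative payoff is close to that of the best arm, the factor
$1-\lambda$ in part (a) leaves a surplus of order $\lambda\bar h$ per round. By
part (b), this covers exploration with $\gamma$ proportional to $\lambda$.

\section{A general solution based on geometric weights}\label{sec:alg}

Algorithm~\ref{alg:main} is called \alg, for geometrically weighted bandit subset
selection. It runs exponential weights over the arms. In an exploration round
(\exr), it forms an importance-weighted estimate of $\eta(u+h(a))$ for every arm
$a$. In an exploitation round (\ext), it adds a bonus that offsets the variance of
this estimate. The bonus is proportional to the observed reward, which is what makes
the additive error independent of the horizon.

\begin{algorithm}[tb]
\caption{\alg}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf Input:} $K,M,B$ and parameters $\lambda\in(0,1/2]$, $\delta\in(0,1]$
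\STATE Set $H=\sum_{j=1}^B\frac1j$, \ $\gamma=\frac\lambda4$, \
$\kappa=\frac{1}{128K}\min\{\frac\delta M,\lambda^2\}$, \
$\eta=\frac{\gamma\kappa}{H}$, \ $\pi_j=\frac{\gamma w_j}{jH}$
\FOR{$n=1,2,\dots$}
\STATE Let $q_n(a)\propto\exp\big(\sum_{s<n}Z_s(a)\big)$ and
$p_n(a)=(1-\gamma)q_n(a)+\gamma/K$
\STATE Let $\beta_n(a)=\kappa\,(1/p_n(a)+4B)$
\STATE Choose (\exr, $J=j$) with probability $\pi_j$ for $j\in[B]$, and
(\ext, $J=B$) otherwise
\STATE Draw $J$ arms independently from $p_n$; let $c_n(a)$ count the draws of arm $a$
\STATE Play $S_n=\{a:c_n(a)\ge1\}$ and observe its value $Y_n$
\STATE For all $a$, set $Z_n(a)=\kappa\,c_n(a)Y_n/p_n(a)$ after \exr, and
$Z_n(a)=8\eta M\beta_n(a)Y_n$ after \ext
\ENDFOR
\end{algorithmic}
\end{algorithm}

The guarantee allows noisy and biased feedback. We say that the feedback has
\emph{bias at most $\omega$} if $Y_n\in[0,1]$ and its conditional mean, given the
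past, $f_n$ and the learner's choices in round $n$, lies in
$[f_n(S_n)-\omega,f_n(S_n)]$. We take $\omega=0$ except in
Corollary~\ref{cor:meta}. The proofs for this section are in
Appendix~\ref{app:alg}.

\begin{theorem}\label{thm:upper}
Against any adaptive adversary, and for every $N$, \alg{} satisfies
\[
R_N\big(1-\vartheta^B-\delta\big)\le
\frac{1024\,KH\log K}{\lambda}\max\Big\{\frac M\delta,\frac1{\lambda^2}\Big\}
+3M\omega N .
\]
\end{theorem}

The upper bound in Theorem~\ref{thm:main} follows by tuning $\lambda$ and $\delta$.
We now describe the two special budgets.

\subsection{The classical setting}

\begin{corollary}\label{cor:classical}
Let $B=M$. With $\lambda=1/(16M)$ and $\delta=1/(32eM)$,
\[
R_N(1-1/e)\le CKM^3\log K\log(2M)\qquad\text{for all }N .
\]
With parameters tuned to $N$, the regret is
$\tilde O(\min\{(KM)^{1/3}N^{2/3},KM^3\})$, and hence $\tilde O(M\sqrt{KN})$.
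\end{corollary}

The reason why the regret stops growing is elementary. The greedy ratio
$1-(1-1/M)^M$ exceeds $1-1/e$ by order $1/M$, so exploring in that fraction of the
rounds is free. Theorem~\ref{thm:main} shows that, against an adaptive adversary, no
algorithm escapes the $N^{2/3}$ growth substantially earlier.

\subsection{Competing with the exact optimum}

A logarithmically larger budget lets us keep $\lambda$ constant.

\begin{corollary}\label{cor:exact}
Let $B\ge M\log N$, $\lambda=1/2$ and $\delta=\min\{1,\sqrt{KMH\log K/N}\}$. Then
\[
R_N(1)\le C\sqrt{KMN\,H\log K}.
\]
\end{corollary}

Now consider the meta-learning problem of \citet{azizi}. The learner faces $N$
stochastic $K$-armed tasks of length $\tau$, here with rewards in $[0,1]$. It
competes with the best assignment of arms to tasks that uses at most $M$ distinct
arms.

\begin{corollary}\label{cor:meta}
There is an efficient meta-learning algorithm with regret
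$\tilde O(\tau\sqrt{KMN}+MN\sqrt{M\tau})$. It needs neither realizability nor
identifiability, and each task may be chosen adaptively.
\end{corollary}

The corresponding bound of \citet{azizi} is
$\tilde O(\tau(M^4K)^{1/3}N^{2/3}+MN\sqrt{M\tau})$. We do not claim that
Corollary~\ref{cor:meta} is optimal, since a meta-learner observes more than one
number per task.

\section{Lower bounds}\label{sec:lower}

In this section $K\ge K_0$ and $M\le B\le\sqrt K$. The bounds hold with exact
feedback and place no computational restriction on the learner. They are proved in
Appendix~\ref{app:lower}.

The first bound is the cost of finding the good arms when every list is informative.

\begin{proposition}\label{prop:flat}
Let $0<\epsilon\le9/10$ and
$N\le\min\{e^{3\ell},\,1+cKM/(\epsilon^2\ell^3)\}$. Every learner has
$R_N(1)\ge c\epsilon N$ against some stochastic adversary. If $\epsilon\ge2\rho$,
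the same holds for $R_N(1-\rho)$.
\end{proposition}

For $B=\lceil M\log N\rceil$ we have $N\le e^\ell$. The choice
$\epsilon=\min\{9/10,\sqrt{cKM/(N\ell^3)}\}$ then gives
$R_N(1)=\tilde\Omega(\min\{N,\sqrt{KMN}\})$, which matches
Corollary~\ref{cor:exact}.

The second bound separates information from reward. It is the source of the
exponent $2/3$.

\begin{theorem}\label{thm:adaptive}
There are absolute constants $\epsilon_0\in(0,1/10]$ and $C_0\ge1$ such that, for
$N\le e^{3\ell}$ and $C_0\ell^2/M\le\epsilon\le\epsilon_0$,
\[
R_N^*\ge c\min\Big\{\rho\epsilon N,\ \frac{KM}{\rho\epsilon^2\ell^3}\Big\}.
\]
\end{theorem}

In the instance, a long list falls short of the benchmark by order $\rho\epsilon$
and reveals nothing. A short list falls short by order $\rho$, and each good arm
changes its value by only $O(\rho\epsilon/M)$.

A stochastic adversary cannot withdraw the arms that have been examined. It can
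instead hide the optimal arms inside a larger set of good arms, so that finding good
arms brings only a small gain.

\begin{theorem}\label{thm:stochastic}
Let $B=M$ and $KM\le N\le cKM^3/\ell^6$. Every learner has
$R_N(1-1/e)\ge c\sqrt{KMN}/\ell$ against some stochastic adversary.
\end{theorem}

\begin{remark}[The logarithmic budget is needed]\label{rem:budget}
If $N(4B/K)^{M/2}\le1/2$, then every learner has $R_N(1)\ge Ne^{-2B/M}/2$ on some
fixed function. In this range, exact regret of order $\sqrt{KMN}$ requires
$B\ge\frac M4\log\frac N{KM}-O(M)$.
\end{remark}

\section{Related work}

\noindent\textbf{Bandit submodular maximization.}
\citet{streeter} introduced online greedy and proved a $(1-1/e)$-regret of order
$N^{2/3}$ under bandit feedback. The same exponent appears in the adversarial bounds
of \citet{niazadeh} and \citet{wan}. In the stochastic case, \citet{nie} obtain
$\tilde O(K^{1/3}M^{4/3}N^{2/3})$ and \citet{fourati} obtain
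$\tilde O(K^{1/3}M^{2/3}N^{2/3})$. Square-root rates are known with full
information \citep{streeter,harvey}, for the ratio $1/2$ \citep{foster}, and for the
subclass of sum-max functions \citep{pasteris}. Sampling a whole list from one
exponential-weights distribution, and crediting its value to every sampled arm, is
the design of \citet{pasteris}.

\smallskip\noindent\textbf{Non-oblivious objectives.}
Reaching the ratio $1-1/e$ by averaging marginal gains over several scales goes back
to \citet{filmus}. It was developed for continuous and bandit problems by
\citet{zhang22} and \citet{wan}. Lemma~\ref{lem:reduction}(a) is a discrete form of
this idea. What we add is to flatten the weights and use the surplus to pay for
exploration. Our bonus is a reward-dependent version of the one in Exp3.P
\citep{auer}.

\smallskip\noindent\textbf{Lower bounds.}
The lower bounds of \citet{streeter} concern the $1$-regret. \citet{niazadeh} prove
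an $N^{2/3}$ lower bound for bandit Blackwell approachability, and \citet{tajdini}
prove one for the regret against a robust greedy solution. None of these is a lower
bound on the $(1-1/e)$-regret, so they are consistent with
Corollary~\ref{cor:classical}. Our hard functions perturb functions that depend only
on cardinality unless the set contains many optimal arms. That way of hiding an
optimum is due to \citet{nw}.

\smallskip\noindent\textbf{Meta-learning and non-stationary bandits.}
\citet{zheng} study bandits with long-term memory under sparse losses, and
\citet{khodak} meta-learn the parameters of adversarial bandit algorithms. The
reduction used in Corollary~\ref{cor:meta} is that of \citet{azizi}.

\section{Discussion and Future Work}

We determined the minimax regret of bandit submodular maximization against an
adaptive adversary. The exponent $2/3$ is necessary over a range of horizons, and a
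logarithmically longer list removes it.

For $B=M$ and a stochastic or oblivious adversary, a gap remains between
$\sqrt{KMN}$ and $(KM)^{1/3}N^{2/3}$. On the range of
Theorem~\ref{thm:stochastic}, this gap is a factor $\tilde O(M^{1/3})$. The proof of
Theorem~\ref{thm:adaptive} relies on adaptivity, and the rates in the different
models may differ. Such a difference is known for switching regret
\citep{marinov,zhang26}. We also leave open tight bounds for $B>\sqrt K$ and for
matroid constraints, and we have not optimized the powers of $\ell$.

\appendix

\section{A family of submodular functions}\label{app:functions}

Fix a smooth nondecreasing function $\chi:\mathbb R\to[0,1]$ that equals $0$ on
$(-\infty,-3/4]$ and $1$ on $[-1/2,\infty)$. Set
$\epsilon_0=\min\{1/10,\,(2\|\chi'\|_\infty+\|\chi''\|_\infty)^{-1}\}$.
For $0\le\epsilon\le\epsilon_0$ and a real number $m\in(0,M)$, let $M'=M-m$ and
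\[
g(x)=e^{-x/M'}\Big(1+\epsilon\chi\Big(\frac{x-B}{M}\Big)\Big),\qquad
v(x)=\begin{cases}e^{-x/M'},&x\le m,\\ e^{-m/M'}(M-x)_+/M',&x\ge m.\end{cases}
\]
For $O\subseteq G\subseteq[K]$, define
\begin{align*}
f_{G,O}(S)&=1-g(|S\setminus G|)\;e^{-|S\cap(G\setminus O)|/M'}\;v(|S\cap O|),\\
\bar f_G(S)&=1-e^{-|S|/M'}\Big(1+\epsilon\chi\Big(\frac{|S\setminus G|-B}{M}\Big)\Big).
\end{align*}

\begin{lemma}\label{lem:family}
We have $f_{G,O}\in\cF$. Every $M$-subset of $O$ has value $1$. If
$|S\cap O|\le m$, then $f_{G,O}(S)=\bar f_G(S)$.
\end{lemma}

\begin{proof}
With $t=M'/M\le1$,
\[
g'=-\frac{e^{-x/M'}}{M'}\big(1+\epsilon\chi-\epsilon t\chi'\big)\le0,\qquad
g''=\frac{e^{-x/M'}}{M'^2}\big(1+\epsilon\chi-2\epsilon t\chi'+\epsilon t^2\chi''\big)\ge0 .
\]
The function $v$ follows an exponential up to $m$ and then follows its tangent until
it reaches zero at $M$. So $1-f_{G,O}$ is a product of three nonnegative,
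nonincreasing, convex functions of counts in disjoint sets, each equal to $1$ at
zero. The gain from adding an arm is the decrement of its own factor times the other
two factors. All three quantities are nonnegative and can only decrease as the set
grows. Hence $f_{G,O}\in\cF$. The other two claims follow from the definition of $v$.
\end{proof}

Call a set \emph{short} if $|S|\le B-M/4$ and \emph{long} if $B-M/4<|S|\le B$.
Its \emph{gap} is $1-\rho-\bar f_G(S)$.

\begin{lemma}\label{lem:gaps}
Let $\epsilon>0$ and $m=\epsilon M/(20r)$.
\begin{enumerate}
\item[(a)] Every set of at most $B$ arms has gap at least $-\rho\epsilon/10$.
\item[(b)] Every short set has gap at least $\rho/4$.
\item[(c)] If $S$ is long and $|S\cap G|\le M/4$, then
$\bar f_G(S)=\bar f_\emptyset(S)$ and the gap is at least $0.8\rho\epsilon$.
\item[(d)] For $S\ne\emptyset$, adding an arm to $G$ changes $\log\bar f_G(S)$ by at
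most $C_1\rho\epsilon/M$, where $C_1$ is an absolute constant. There is no change
unless the arm belongs to $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $B/M'=r/(1-\epsilon/(20r))\le r+\epsilon/10$, so
$e^{-B/M'}\ge\rho(1-\epsilon/10)$. This gives (a). For a short set,
$e^{-|S|/M'}\ge0.99e^{1/4}\rho\ge5\rho/4$, which gives (b). In (c) we have
$|S\setminus G|\ge B-M/2$, so $\chi=1$, and
$(1-\epsilon/10)(1+\epsilon)\ge1+0.8\epsilon$.

In (d), a change is possible only when $|S|>B-3M/4\ge M/4$. Then
$\bar f_G(S)\ge1-1.1e^{-1/4}>1/8$ for every $G$, and the value changes by at most
$e^{3/4}\rho\epsilon\|\chi'\|_\infty/M$.
\end{proof}

\section{Proofs of Section~\ref{sec:reduction}}\label{app:reduction}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Since $\vartheta w_j=w_{j-1}$ and $F_0=0$, the following sum telescopes:
\[
F_B=\sum_{j=1}^Bw_j(F_j-\vartheta F_{j-1})=\bar h+(1-\vartheta)u .
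\]
By monotonicity and submodularity,
\[
f(O)\le F_{j-1}+\sum_{a\in O}\E\big[f(X_{j-1}\cup\{a\})-f(X_{j-1})\big].
\]
Multiply by $(1-\vartheta)w_j$ and sum over $j$. The coefficients add up to
$1-\vartheta^B$, so
\[
(1-\vartheta^B)f(O)\le(1-\vartheta)u+\frac{1-\lambda}M\sum_{a\in O}h(a).
\]
Together with the first identity, this proves (a). For (b),
\[
\sum_j\pi_j(F_B-F_j)=\sum_i(F_i-F_{i-1})\sum_{j<i}\pi_j\le\gamma\bar h ,
\]
and $\bar h\le F_B$ because every $w_i\le1$.
\end{proof}

\section{Proofs of Section~\ref{sec:alg}}\label{app:alg}

Let $\E_n$ denote expectation given the past and $f_n$. We write
$u_n,h_n,\bar h_n,F_{n,j}$ for the quantities of Section~\ref{sec:reduction} at
$(f_n,p_n)$, and drop $n$ when the round is fixed.

Since $\gamma\le1/8$, $p_n\ge\gamma/K$, $q_n\le p_n/(1-\gamma)$ and $B\le K$, the
choice of $\kappa$ ensures that
\begin{equation}\label{eq:params}
\beta_n(a)\le\gamma,\qquad B\kappa\le\tfrac12,\qquad 8\eta M\beta_n(a)\le1,\qquad
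18M\sum_aq_n(a)\beta_n(a)\le108\kappa KM\le\tfrac78\delta .
\end{equation}
The weights increase, so $\sum_{j\le i}\pi_j\le\gamma w_i$. In particular,
$\P(\ext)\ge7/8$. Lemma~\ref{lem:reduction}(b) gives
\begin{equation}\label{eq:reward}
\E_nf_n(S_n)\ge F_{n,B}-\gamma\bar h_n\ge\tfrac78F_{n,B}.
\end{equation}

\subsection{Exponential moments of the update}

\begin{lemma}\label{lem:mgf}
In every round and for every arm $a$,
\begin{align}
\E_ne^{-Z(a)}&\le1-\eta\big(u+(1-\gamma)h(a)-3M\omega\big),\label{eq:lowmgf}\\
\E_ne^{Z(a)}&\le1+\eta\big(u+(1+\gamma)h(a)+18M\beta(a)F_B\big).\label{eq:upmgf}
\end{align}
\end{lemma}

\begin{proof}
Write $Z,p,\beta,h$ for the values at $a$, and let $b=\kappa/p\le\beta\le1$. Let
$\psi(x)=e^x-1-x$. For $x\ge0$ and $y\in[0,1]$ we have $\psi(xy)\le y\psi(x)$ and
$\psi(-x)\le\psi(x)$. Also $\psi(x)\le x^2$ on $[0,1]$.

First condition on \exr{} with $J=j$. The number $k$ of draws of $a$ is binomial
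with parameters $(j,p)$. Let $y_j=\E f(X_{j-1}\cup\{a\})$. By symmetry of the draws,
$\E[kf(X_j)]=jp\,y_j$. Hence the conditional mean of $Z=bkY$ lies in
$[j\kappa(y_j-\omega),\,j\kappa y_j]$.

Given $k\ge1$, the set $X_j$ consists of $a$ and $j-k$ independent draws conditioned
to differ from $a$. So $\E[f(X_j)\mid k]$ is nonincreasing in $k\ge1$, while
$\psi(bk)/k$ is nondecreasing. These two functions are therefore nonpositively
correlated under the size-biased law $k\,\P(k)/(jp)$. This gives
\[
\E\psi(Z)\le\E\big[f(X_j)\psi(bk)\big]\le y_j\,\E\psi(bk).
\]
Put $z=jp(e^b-1)$. Then $z\le j\kappa(1+b)\le2j\kappa\le1$, and
\[
\E\psi(bk)\le e^z-1-j\kappa\le z+z^2-j\kappa\le j\kappa(b+4j\kappa)\le j\kappa\beta .
\]

Now average over $j$. We have $\pi_jj\kappa=\eta w_j$, $\sum_jw_jy_j=u+h$ and
$\sum_jw_j\le2M$. Therefore
\[
\eta(u+h-2M\omega)\le\E_n[Z\mathbf 1_{\exr}]\le\eta(u+h),\qquad
\E_n[\psi(Z)\mathbf 1_{\exr}]\le\eta\beta(u+h).
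\]
In an \ext{} round, $Z\in[0,1]$ by \eqref{eq:params}, so $e^{-Z}\le1-Z/2$ and
$e^Z\le1+2Z$. Moreover,
\[
7\eta M\beta(F_B-\omega)\le\E_n[Z\mathbf 1_{\ext}]\le8\eta M\beta F_B .
\]
Adding the two kinds of round gives
\begin{align*}
\E_ne^{-Z}&\le1-\eta(1-\beta)(u+h)+2\eta M\omega-\tfrac72\eta M\beta(F_B-\omega),\\
\E_ne^{Z}&\le1+\eta(1+\beta)(u+h)+16\eta M\beta F_B .
\end{align*}
The claims follow from $u\le2MF_B$ and $\beta\le\gamma\le1/8$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let
\[
L(a)=\sum_{n=1}^N\Big(\eta\big(u_n+(1-\gamma)h_n(a)-3M\omega\big)-Z_n(a)\Big).
\]
Applying \eqref{eq:lowmgf} round by round gives $\E e^{L(a)}\le1$. By Jensen's
inequality, $\E\max_aL(a)\le\log K$.

Next let $\Phi_n=\sum_a\exp(\sum_{s\le n}Z_s(a))$, so that $\Phi_0=K$ and
$\Phi_n/\Phi_{n-1}=\sum_aq_n(a)e^{Z_n(a)}$. We use \eqref{eq:upmgf},
\eqref{eq:params}, $\log x\le x-1$ and $\sum_aq_n(a)h_n(a)\le\bar h_n/(1-\gamma)$ to
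get
\[
\E\max_a\sum_nZ_n(a)\le\E\log\Phi_N\le\log K+\eta\,\E\sum_n
\Big(u_n+\frac{1+\gamma}{1-\gamma}\bar h_n+\tfrac78\delta F_{n,B}\Big).
\]
When we add the two bounds, the terms $u_n$ cancel. With
$A=2\log K/\eta+3M\omega N$,
\[
(1-\gamma)\,\E\max_a\sum_nh_n(a)\le A+\E\sum_n
\Big(\frac{1+\gamma}{1-\gamma}\bar h_n+\tfrac78\delta F_{n,B}\Big).
\]
Multiply by $(1-\lambda)/(1-\gamma)\le1$. Since $\lambda=4\gamma$ and
$(1-4\gamma)(1+\gamma)\le(1-\gamma)^3$,
\begin{equation}\label{eq:linear}
(1-\lambda)\,\E\max_a\sum_nh_n(a)\le A+\E\sum_n
\Big((1-\gamma)\bar h_n+\tfrac78\delta F_{n,B}\Big).
\end{equation}

Lemma~\ref{lem:reduction}(a) holds for all sets $O$ at once, so we may sum it over
$n$ with the best set in hindsight. Using \eqref{eq:linear} and then
\eqref{eq:reward},
\[
(1-\vartheta^B)\,\E V_N\le A+\E\sum_n
\Big(F_{n,B}-\gamma\bar h_n+\tfrac78\delta F_{n,B}\Big)
\le A+(1+\delta)\,\E\sum_nf_n(S_n).
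\]
Divide by $1+\delta$ and use $x/(1+\delta)\ge x-\delta$ for $x\in[0,1]$. This gives
$R_N(1-\vartheta^B-\delta)\le A$. Substituting the value of $\eta$ completes the
proof. \qed

\subsection{Tuning the parameters}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
The bound $N$ is trivial. With $A$ as above, Theorem~\ref{thm:upper} and
$\log(1-x)\le-x-x^2/2$ give
\[
R_N(1-\rho)\le(\vartheta^B+\delta-\rho)_+N+A,\qquad
\vartheta^B\le\rho\exp\Big(r\lambda-\frac r{8M}\Big).
\]
Note that $H\log K\le\ell^2$ and $1\le r\le\ell$.

For the third term of $\Psi$, take $\lambda=1/(16M)$ and $\delta=\rho/(32M)$. Then
$\vartheta^B\le\rho e^{-1/(16M)}\le\rho-\delta$. So the regret is at most
$A\le CKM^3H\log K/\rho$ for every $N$.

The middle term of $\Psi$ matters only when $N\ge KM$. If $KM\le N\le KM/\rho^2$,
take $\lambda=1/(2r)$ and $\delta=\sqrt{KM/N}\ge\rho$. Then $\vartheta^B\le2\rho$,
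and the regret is at most
\[
2\delta N+C\ell^5KM/\delta\le C\ell^5\sqrt{KMN}.
\]
If $N>KM/\rho^2$, put $x=(KM/(\rho^2N))^{1/3}<1$, so that
\begin{equation}\label{eq:x}
(\rho KM)^{1/3}N^{2/3}=\rho xN=\frac{KM}{\rho x^2}.
\end{equation}
When $x<1/M$, the third term of $\Psi$ is smaller than the middle one. When
$x\ge1/M$, take $\lambda=x/(2r)$ and $\delta=\rho x$. Then
$\vartheta^B\le\rho(1+x)$, and the regret is at most
$2\rho xN+C\ell^5KM/(\rho x^2)$. By \eqref{eq:x}, this is the required bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:classical}]
Set $\rho=1/e$ in the preceding proof. For the last claim, use
$\min\{s,t\}\le s^{3/4}t^{1/4}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
If $\delta=1$, the bound is at least $N$ and is trivial. Otherwise
$\vartheta^B\le e^{-B/(2M)}\le N^{-1/2}$, and Theorem~\ref{thm:upper} gives
$R_N(1)\le\sqrt N+\delta N+CKMH\log K/\delta$.
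\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:meta}]
Let $B=\max\{M,\lceil M\log N\rceil\}$. The algorithm MOSS has expected regret
$O(\sqrt{k\tau})$ on $k$ stochastic arms with rewards in $[0,1]$ \citep{moss}. If
$B>K$, run it on all arms in every task.

Otherwise let $f_n(S)$ be the largest mean reward in $S$ during task $n$, so that
$f_n\in\cF$. Run MOSS on the set $S_n$ chosen by \alg, and return its average reward
as $Y_n$. This feedback has bias $\omega=O(\sqrt{B/\tau})$, and the meta-learning
regret is at most $\tau R_N(1)+\tau\omega N$. Apply the proof of
Corollary~\ref{cor:exact}, keeping the term $3M\omega N$ of Theorem~\ref{thm:upper}.
\end{proof}

\section{Proofs of Section~\ref{sec:lower}}\label{app:lower}

In each construction we draw the instance at random and bound the average regret, so
we may assume that the learner is deterministic. Set
\[
\sigma=\frac1{5\sqrt\ell},\qquad \zeta=e^{-11\ell}.
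\]
Note that $K\le e^\ell$, and that $N^2\zeta\le e^{-5\ell}$ when $N\le e^{3\ell}$. We
take $C_0$, and then $K_0$, sufficiently large.

Let $W_1,W_2,\dots$ be independent standard Gaussians. Let $\xi_n=e^{t_n-1}$, where
$t_n$ is $\sigma W_n$ clipped to $[-1,1]$. Our adversaries play $f_n=\xi_nf$ with
$f\in\cF$. Since $\xi_n\in[e^{-2},1]$, we have $f_n\in\cF$. Clipping occurs with
probability at most $\zeta$ in each round. Without clipping, observing $f_n(S_n)$
amounts to observing $\log f(S_n)+\sigma W_n$. The empty set reveals nothing, and we
assign it log-value $0$ by convention. We extend the learner arbitrarily to unclipped
observations.

\subsection{A screening lemma}

A \emph{screening game} is defined as follows. A hidden set $G$ contains each arm
independently with probability $p\le1/2$. In round $n$, the learner plays $S_n$ and
observes $\mu_n(G)+\sigma W_n$, where the function $\mu_n$ is determined by
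$S_1,\dots,S_n$. These sets also determine which arms are \emph{probed} in round $n$.
Changing whether $a\in G$ changes $\mu_n(G)$ by at most $\nu$ if $a$ is probed, and
does not change it otherwise. Let
\[
Q=\Big\lfloor\frac1{2500\,\ell^2\nu^2}\Big\rfloor .
\]
An arm is \emph{light} at round $n$ if it was probed at most $Q$ times before that
round. Let $\mathcal H_n$ be the set of the remaining arms.

\begin{lemma}\label{lem:screen}
Fix a round $n$ of a screening game.
\begin{enumerate}
\item[(a)] If $U$ is a set of at most $s$ light arms, determined by the observations
before round $n$, then $\P(|U\cap G|\ge12ps+20\ell)\le\zeta$.
\item[(b)] $\E|G\cap(S_n\cup\mathcal H_n)|\le6p\,\E|S_n\cup\mathcal H_n|+\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $G$ and $a\in G$. Let $\Lambda_t(a)$ be the likelihood ratio of the observations
before round $t$ under $G$ against $G\setminus\{a\}$. Under $G$,
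\[
\log\Lambda_t(a)=\sum_{i<t}\big(x_iW_i+x_i^2/2\big),\qquad
x_i=\frac{\mu_i(G)-\mu_i(G\setminus\{a\})}{\sigma}.
\]
The $x_i$ are predictable. While $a$ is light,
$\sum_{i<t}x_i^2\le Q\nu^2/\sigma^2\le1/(100\ell)$. By the maximal inequality for
the exponential martingale, the probability that $\sum_{i<t}x_iW_i$ exceeds $1/2$ at
some time when $a$ is light is at most $e^{-12.5\ell}$. Let $\mathcal B$ be the event
that $\Lambda_t(a)>e$ for some $a\in G$ and some $t$ at which $a$ is light. A union
bound gives $\P(\mathcal B)\le e^{-11.5\ell}$.

(a) Let $X=|U\cap G|$. Removing an arm from $G$ divides the prior probability by
$p/(1-p)\le2p$. Changing measure from $G$ to $G\setminus\{a\}$ therefore gives, for
$j\ge1$,
\begin{align*}
j\,\P(X=j,\ \mathcal B^c)
&\le\sum_a\P\big(a\in U\cap G,\ X=j,\ \Lambda_n(a)\le e\big)\\
&\le6p\sum_a\P\big(a\in U\setminus G,\ X=j-1\big)\le6ps\,\P(X=j-1).
\end{align*}
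For $j\ge12ps$, this says that $\P(X=j,\mathcal B^c)\le\frac12\P(X=j-1)$. Summing
over such values yields
\[
\P(X\ge j)\le\tfrac12\P(X\ge j-1)+\P(\mathcal B).
\]
After $\lceil17\ell\rceil$ iterations we obtain
$\P(X\ge12ps+20\ell)\le2^{-17\ell}+2\P(\mathcal B)\le\zeta$.

(b) Let $t$ be the earlier of $n$ and the round of the $(Q+1)$st probe of $a$. The
observations before round $t$ determine whether $a\in S_n\cup\mathcal H_n$, and $a$
is light at round $t$. The same change of measure, stopped at $t$, gives
\[
\P\big(a\in G\cap(S_n\cup\mathcal H_n)\big)
\le6p\,\P(a\in S_n\cup\mathcal H_n)+e^{-12.5\ell}.
\]
Sum over $a$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:flat}}

Take $p=8M/K$. Let $\phi(S)=\min\{1,|S\cap G|/M\}$ and $f_n=\xi_nf$, where
\[
f(S)=(1-\epsilon)\mathbf 1\{S\ne\emptyset\}+\epsilon\phi(S).
\]
Without clipping, this is a screening game in which every played arm is probed and
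$\nu=10\epsilon/M$. If the constant in the hypothesis is small enough, then
\[
|\mathcal H_n|\le\frac{(N-1)B}{Q+1}\le\frac{C(N-1)\epsilon^2\ell^3}{M}\le\frac K{2000}.
\]
Also $B\le K/2000$. Lemma~\ref{lem:screen}(b) gives
$\E\phi(S_n)\le0.048+\zeta$. Clipping changes this expectation by at most $N\zeta$,
so $\E\phi(S_n)\le0.05$ in the actual game.

By the Chernoff bound, $\P(|G|<M)\le e^{-3M}\le0.05$. Since $\xi_n$ is independent
of $(G,S_n)$, we get $R_N(1)\ge0.9\,\epsilon N\,\E\xi_1$. Finally
$\E V_N\le N\E\xi_1$, so $R_N(1-\rho)\ge0.4\,\epsilon N\,\E\xi_1$ when
$\epsilon\ge2\rho$. \qed

\subsection{Proof of Theorem~\ref{thm:adaptive}}

We use the functions of Appendix~\ref{app:functions} with $m=\epsilon M/(20r)$. The
hypothesis gives $C_0\ell/20\le m\le M/4$. Set
\[
p=\frac{4M}K,\qquad \nu=\frac{C_1\rho\epsilon}M,\qquad
E=\Big\lfloor\frac{QK}{100B}\Big\rfloor .
\]
For large $C_0$ and $K_0$ we have $Q\ge1$ and $E\ge1$. Hence
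$E\ge cKM/(\rho^2\epsilon^2\ell^3)$.

\paragraph{The adversary.}
Call round $n$ \emph{active} if fewer than $E$ short sets were played before it. Let
$D_n$ be the set of arms that appeared in at least $Q$ short sets in active rounds
before round $n$. Then $|D_n|\le EB/Q\le K/100$. Let $G_n=G\setminus D_n$. The
adversary plays $f_n=\xi_nf_{G_n,G_n}$ in active rounds and $f_n=0$ afterwards.

\paragraph{An associated screening game.}
Let the mean observation in an active round be $\log\bar f_{G_n}(S_n)$ if $S_n$ is
short, and $\log\bar f_\emptyset(S_n)$ if $S_n$ is long. Let it be $0$ in inactive
rounds, where the learner is told that its reward is zero. The probed arms are those
of $S_n\setminus D_n$ in active rounds with a short set. By Lemma~\ref{lem:gaps}(d),
this is a screening game. No arm is probed more than $Q$ times, so all arms are always
light.

In this game, the following events hold together with probability at least
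$1-4N\zeta$.
\begin{enumerate}
\item[(i)] $|\sigma W_n|\le1$ for all $n$.
\item[(ii)] $|S_n\cap G|<48MB/K+20\ell\le m$ for all $n$. This uses
Lemma~\ref{lem:screen}(a) and $MB\le K$.
\item[(iii)] $|D_N\cap G|<0.48M+20\ell\le M$, again by Lemma~\ref{lem:screen}(a).
\item[(iv)] $|G|\ge2M$, which fails with probability at most $e^{-M/2}\le\zeta$.
\end{enumerate}

\paragraph{The regret.}
Run the actual game with the same $G$ and $(W_n)$. On events (i) and (ii),
Lemmas~\ref{lem:family} and~\ref{lem:gaps}(c) show by induction that the two games
produce the same sets and observations.

By (iii) and (iv), $G_N$ contains a set of $M$ arms. This set lies in every $G_n$,
so it earns $\xi_n$ in every active round. By Lemma~\ref{lem:gaps}, the learner's set
has gap at least $0.8\rho\epsilon$ in every active round, and at least $\rho/4$ if it
is short. Either all $N$ rounds are active, or $E$ active rounds have short sets.
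Hence, on (i)--(iv),
\[
(1-\rho)V_N-\sum_nf_n(S_n)\ge e^{-2}\min\{0.8\rho\epsilon N,\ \rho E/4\}.
\]
The left side is always at least $-N$, so the exceptional event lowers its expectation
by at most $8N^2\zeta\le8e^{-5\ell}$. The right side is at least
$c\rho/M\ge ce^{-\ell}$, which absorbs this loss. \qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}

The adversary can append zero functions, so $R_N^*$ is nondecreasing in $N$. The
quantity $\Psi$ is constant for $N\ge KM^4/\rho^2$, and
$\lceil KM^4/\rho^2\rceil\le K^3/\rho^3=e^{3\ell}$. We may therefore assume that
$N\le e^{3\ell}$. Monotonicity and Proposition~\ref{prop:flat} give
\begin{equation}\label{eq:flat}
R_N^*\ge c\min\Big\{\epsilon N,\frac{KM}{\epsilon\ell^3}\Big\}
\qquad\text{for }2\rho\le\epsilon\le9/10 .
\end{equation}

If $N\le KM/\rho^2$, then $\Psi\le2\min\{N,\sqrt{KMN}\}$. Apply \eqref{eq:flat} with
$\epsilon=\min\{9/10,\,2\sqrt{KM/N}\}$ to get $R_N^*\ge c\ell^{-3}\Psi$.

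If $N>KM/\rho^2$, then with $x$ as in \eqref{eq:x},
\[
\Psi\le\frac{2KM}{\rho\max\{x,1/M\}^2}.
\]
When $M\ge C_0\ell^2/\epsilon_0$, apply Theorem~\ref{thm:adaptive} with
$\epsilon=\max\{\epsilon_0x,\,C_0\ell^2/M\}$. The first term in its minimum is at
least $\epsilon_0\rho xN\ge c\Psi$, and the second is at least $c\ell^{-7}\Psi$.
When $M<C_0\ell^2/\epsilon_0$, apply \eqref{eq:flat} with $\epsilon=2\rho$:
\[
R_N^*\ge\frac{cKM}{\rho\ell^3}\ge\frac{cKM^3}{\rho\ell^7}\ge c\ell^{-7}\Psi .
\]
This covers all cases. \qed

\subsection{Proof of Theorem~\ref{thm:stochastic}}

Here $r=1$ and $\rho=1/e$. Let $\epsilon=c_1\sqrt{KM/N}/\ell$, where $c_1$ is a small
constant chosen below. If the constant in the hypothesis is small enough, then
$C_0\ell^2/M\le\epsilon\le\epsilon_0$. Also $N\le e^{3\ell}$. Set
\[
m=\frac{\epsilon M}{20},\qquad p=\frac{160M}{\epsilon K},\qquad
\nu=\frac{C_1\rho\epsilon}{M},\qquad E=\lceil4\epsilon N\rceil\le5\epsilon N .
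\]
Since $M^2\le K$, we have $p\le1/800$ for large $C_0$. Moreover $Q\ge1$ and
\[
\frac{pE}{Q}\le\frac{CN\epsilon^2\ell^2}{KM}=Cc_1^2\le\frac1{800}
\]
for small $c_1$. Form $O$ by keeping each arm of $G$ independently with probability
$\epsilon/40$. Then $\E|O|=4M$, so $|O|\ge M$ except with probability $\zeta$. The
adversary plays $f_n=\xi_nf_{G,O}$.

Consider first the \emph{intermediate game}, whose observations are
$\log\bar f_G(S_n)+\sigma W_n$. Given $G$, it is independent of $O$. So
$|S_n\cap O|$ is conditionally binomial with mean at most $m/2$, and it exceeds $m$
with probability at most $e^{-m/6}\le\zeta$. By Lemma~\ref{lem:family}, the
intermediate and actual games coincide except with probability $2N\zeta$.

Next consider the screening game whose mean observation is $\log\bar f_G(S_n)$ for the
first $E$ short sets, and $\log\bar f_\emptyset(S_n)$ in all other rounds. Only the
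arms of those short sets are probed, so $|\mathcal H_N|\le EM/Q$. By
Lemma~\ref{lem:screen}(b),
\[
\E|G\cap\mathcal H_N|\le6p(M+EM/Q)+\zeta\le M/32 .
\]
Hence $|G\cap\mathcal H_N|\le M/8$ with probability at least $3/4$. By
Lemma~\ref{lem:screen}(a), except with probability $N\zeta$, every $S_n$ contains at
most $12pM+20\ell\le M/8$ light arms of $G$. So with probability at least $1/2$, all
sets played in the screening game satisfy $|S_n\cap G|\le M/4$.

On this event, Lemma~\ref{lem:gaps}(c) shows that the screening and intermediate games
coincide through the $E$th short set, or to the end if there are fewer. If there are
fewer, every gap is at least $0.8\rho\epsilon$. Otherwise, by
Lemma~\ref{lem:gaps}(a) and (b), the gaps in the intermediate game sum to at least
$\rho E/4-\rho\epsilon N/10\ge0.8\rho\epsilon N$. Off the event, they sum to at least
$-\rho\epsilon N/10$. The expected sum of the gaps is therefore at least
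$0.35\rho\epsilon N$.

In the actual game, $\xi_n$ is independent of $(G,O,S_n)$. Thus
\[
R_N(1-1/e)\ge\big(0.35\rho\epsilon N-CN^2\zeta\big)\,\E\xi_1\ge c\sqrt{KMN}/\ell ,
\]
as claimed. \qed

\subsection{Proof of Remark~\ref{rem:budget}}

Let $O$ be a uniformly random $M$-subset, and play $f_{O,O}$ with $\epsilon=0$ and
$m=M/2$ in every round. This function equals $1-e^{-2|S|/M}$ whenever
$|S\cap O|\le M/2$.

Run the learner on the latter function, which does not depend on $O$. By a union bound
over the subsets of $O$, each set it plays contains more than $M/2$ arms of $O$ with
probability at most $2^M(B/K)^{M/2}$. So with probability at least $1/2$, the learner
plays the same sets against $f_{O,O}$ and loses at least $e^{-2B/M}$ in every round.
Its regret is never negative, because $f_{O,O}\le1=f_{O,O}(O)$. \qed

\end{document}
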